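# Pricing beyond the Monge property: a general approximation scheme and a conditional converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices items that are in unlimited supply, and each buyer takes an item of largest nonnegative utility. Günlük showed how to maximize revenue when the benefit matrix is Monge and has monotone rows and columns. We ask which assumptions on this matrix make near-optimal prices computable, and we identify a single obstruction, which we call a web.

When the dimensions and the integer data are bounded by $N$, one algorithm finds $(1-\varepsilon)$-optimal prices in time $2^{\mathrm{poly}(\log N,\,1/\varepsilon)}$ on every class of matrices without large webs. Conversely, a hereditary class with large webs has no such scheme once single-item buyers and single-segment items may be added, unless satisfiability has subexponential circuits for infinitely many input lengths. Each of Günlük's three assumptions alone excludes large webs. For ordered buyers and fixed $\varepsilon$ we obtain time $N^{O(\log N)}$, which is nearly optimal under the Exponential Time Hypothesis.

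## 1 Introduction

We consider a seller who posts a price for each of several items. Every buyer takes the item with the largest difference between benefit and price, or leaves if all these differences are negative. Supply is unlimited and the seller maximizes revenue. Günlük [9] solved this problem by dynamic programming when the benefits have the extended Monge property. We study the question behind his result: which assumptions on the benefits make the problem tractable?

In product line design, a buyer is a market segment and an item is a product, such as a calling plan. A modeler may assume that plans are ordered by quality, that segments are ordered by willingness to pay, or that benefits decrease with distance. Such assumptions have so far been studied one at a time. We give a criterion that applies to all of them.

Formally, let $I=\{1,\dots,n\}$ be the buyers and $J=\{1,\dots,m\}$ the items. Buyer $i$ has a positive integer demand $D_i$ and a nonnegative integer benefit $B_{ij}$ for item $j$. Given prices $P\in R_+^m$, she buys an item maximizing $B_{ij}-P_j$ if the maximum is nonnegative, breaking ties toward the higher price. She then contributes $D_iP_j$ to the revenue $z(P)$. Let $z^*$ be the optimal revenue, and put

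$$N(B)=\max\{2,n,m,\max_{i,j}B_{ij}\},\qquad N=\max\{N(B),\max_iD_i\}.$$

Let $L(B)=\lceil\log_2N(B)\rceil$ and $L=\lceil\log_2N\rceil$. A *quasi-polynomial scheme* finds, for any $\varepsilon\in(0,1/2]$, prices with $z(P)\ge(1-\varepsilon)z^*$ in time $2^{(L/\varepsilon)^{O(1)}}$. Note that $N$ measures the magnitude of the data and not their encoding length.

We model an assumption as a *hereditary class* $\mathcal C$. This is a set of benefit matrices closed under deleting rows or columns, repeating columns, and multiplying by a positive integer. Its *extension* $\mathcal C^+$ consists of the matrices obtained from members of $\mathcal C$ in two steps. First add any number of *niche items*, which are columns with one positive entry. Then add any number of *loyal buyers*, which are rows with one positive entry. These additions play the role of the unary cost functions in conservative constraint satisfaction [12].

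In Section 2 we define webs, and we call a class *narrow* if its webs are small. Our main result, Theorem 15, has two parts.

- If $\mathcal C$ is narrow, then $\mathcal C$ and $\mathcal C^+$ have a quasi-polynomial scheme. The algorithm is the same for all classes and needs only $B$, $D$ and $\varepsilon$.
- If $\mathcal C$ is not narrow, then $\mathcal C^+$ has no quasi-polynomial scheme, provided that the following hypothesis holds.

**Circuit hypothesis.** There is a $c>0$ such that, for all sufficiently large $s$, no circuit of size $2^{s^c}$ decides satisfiability of 3-CNF formulas of length $s$.

We use circuits because an arbitrary class comes with no procedure for generating its members.

The general problem is APX-hard. A uniform price gives a logarithmic approximation [10], which is essentially best possible [5]. The closest positive result is the polynomial-time approximation scheme of Chawla, Rezvan, Teng and Tzamos [6] for items that form a bounded number of quality chains. On that class their scheme is faster than ours. Other algorithms cover metric substitutability [7], linear decay [15], and a two-attribute model with a different choice rule [4]. We know of no earlier classification of benefit classes, and of no earlier approximation scheme that assumes only that buyers are ordered.

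Webs adapt the induced almost-embeddings of Korhonen and Lokshtanov [13], and we find them by their method of sampling paths from a flow. Bonnet and Chang [3] used that method to approximate independent sets, after first fixing a few elements of the solution. Our algorithm follows the same outline. The additional work for pricing is to deal with nearly indifferent buyers and, in the converse, with benefits that we cannot choose and prices that vary continuously.

Section 2 defines webs and gives examples of narrow classes. Section 3 presents the algorithm, and Section 4 proves the converse. Section 5 treats ordered buyers and shows that, under the Exponential Time Hypothesis, the running time cannot be made polynomial.

## 2 Webs and basic results

The extended Monge property of [9] consists of three assumptions.

**Assumption 1 (Monge).** $B_{ij}+B_{rs}\ge B_{is}+B_{rj}$ whenever $i<r$ and $j<s$.

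**Assumption 2 (ordered items).** Every row of $B$ is nonincreasing.

**Assumption 3 (ordered buyers).** Every column of $B$ is nonincreasing.

Assumption 1 implies that the choices of different buyers do not cross. We replace it by a much weaker condition of the same kind.

Let $w_i=\max_jB_{ij}$. An *offer* is a pair $o=(j,p)$ with $p\ge0$. Its price is $p(o)=p$, and its utility for buyer $i$ is $u_i(o)=B_{ij}-p$. Fix an integer $\ell\ge2$ and *thresholds* $\theta_i\ge0$. Buyer $i$ *likes* $o$ if $u_i(o)>\theta_i$. She likes it *strongly* if, in addition,

$$u_i(o)\ge\theta_i+w_i/\ell .$$

A *strong path* is an alternating sequence of distinct buyers and offers in which each buyer strongly likes her neighbors. Two paths *touch* if a buyer on one likes an offer on the other.

An *$\ell$-web of order $h$* consists of thresholds, distinct buyers $a_1,\dots,a_h$ called *terminals*, and a path $Q_{xy}$ for each pair of distinct indices, such that:

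1. $Q_{xy}$ is a strong path from $a_x$ to $a_y$ with at most $\ell$ vertices.
2. $Q_{xy}$ and $Q_{x'y'}$ do not touch if $\{x,y\}\cap\{x',y'\}=\emptyset$.

The paths in the second condition are necessarily disjoint. In other words, any two terminals are connected by a short chain of substitutions, and unrelated chains do not interfere. For example, the vertex–edge incidence matrix of $K_h$ has a 3-web of order $h$, with all prices and thresholds zero.

Let $\omega(B,\ell)$ be the largest order of an $\ell$-web in $B$. A set of matrices is *narrow* if there is a constant $c$ such that

$$\omega(B,\ell)\le(\ell\,L(B))^c$$

for all its members $B$ and all $\ell\ge2$.

### 2.1 Basic properties of arbitrary benefits

For $X\subseteq I$ let $W(X)=\sum_{i\in X}D_iw_i$, and let $W=W(I)$. The first observation is standard; see [10].

**Proposition 1** *Some optimal price vector has entries in $\{0,\dots,N+1\}$. Furthermore, $W\le2Lz^*$.*

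**Proof.** Rounding all prices up preserves the inequalities $P_j-P_s\le B_{ij}-B_{is}$ and $P_j\le B_{ij}$. The item a buyer bought therefore remains a best choice, and by the tie rule she pays no less. Prices above $N$ can be replaced by $N+1$.

The uniform price $t$ shows that $\sum_{i:w_i\ge t}D_i\le z^*/t$. Summing over $t=1,\dots,N$ gives $W\le(1+\ln N)z^*\le 2Lz^*$. ∎

A *menu* is a finite set of offers together with the *null offer*, which has price and utility zero. The seller implements a menu by giving each item its lowest price in the menu, or $N+1$ if the item is absent. Write $u_i(S)=\max_{o\in S}u_i(o)$, and call $o\in S$ *$e$-good* for $i$ if $u_i(o)\ge u_i(S)-e$.

For $0<\gamma<1$, let $o^\gamma$ and $S^\gamma$ be obtained by multiplying prices by $1-\gamma$. The following discounting argument is also well known [1, 16].

**Proposition 2** *If $o$ is $e$-good for $i$ in $S$ and $\tilde o^\gamma$ is $\tilde e$-good for $i$ in $S^\gamma$, then $p(\tilde o)\ge p(o)-(e+\tilde e)/\gamma$.*

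**Proof.** Add $u_i(o)\ge u_i(\tilde o)-e$ and $u_i(\tilde o)+\gamma p(\tilde o)\ge u_i(o)+\gamma p(o)-\tilde e$. ∎

We next show that loyal buyers and niche items do not create large webs.

**Proposition 3** *If $B^+$ is obtained from $B$ by adding niche items and loyal buyers, then $\omega(B^+,\ell)\le2\omega(B,3\ell)+1$. Hence $\mathcal C^+$ is narrow whenever $\mathcal C$ is.*

**Proof.** Take an $\ell$-web of order $h\ge4$ in $B^+$ and form $\lfloor h/2\rfloor$ disjoint pairs $(x,x')$ of indices.

Each $Q_{xx'}$ contains an original buyer $b_x$. Otherwise all its buyers are loyal to the same item $j$. For another pair $(y,y')$, the first offers of $Q_{xy}$ and $Q_{x'y'}$ would then both be offers of $j$. Both $a_x$ and $a_{x'}$ would like the cheaper one, so these paths would touch.

Join $b_x$ to $b_y$ by a shortest strong path on the vertices of $Q_{xx'}\cup Q_{xy}\cup Q_{yy'}$. This path has no loyal buyer. Indeed, her two neighbors would be offers of one item, and the other neighbor of the dearer offer would strongly like the cheaper one, giving a shortcut. The path then has no offer of a niche item either, since only one original buyer can like such an offer.

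The new paths form a $3\ell$-web of order $\lfloor h/2\rfloor$ in $B$. ∎

### 2.2 Examples of narrow classes

The first examples rest on the absence of crossings.

**Proposition 4** *Let $B_{ij}=\max\{0,A_{ij}\}$, and let $\alpha_i,\beta_j$ be arbitrary numbers.*

*(a) If $A_{ij}=\alpha_i+\beta_j-\mathrm{dist}(i,j)$, where buyers and items lie at vertices of a network with no $K_t$ minor, then $\omega(B,\ell)<t^2$.*

*(b) If $A$ satisfies Assumption 1, then $\omega(B,\ell)<25$.*

*(c) If $A_{ij}=\alpha_i+\beta_j+\langle\xi_i,\zeta_j\rangle$ with $\xi_i,\zeta_j\in R^2$, then $\omega(B,\ell)<25$.*

**Proof.** Buyer $i$ likes $(j,p)$ exactly when $A_{ij}-p>\theta_i$. Suppose that $i$ is next to an offer of $j$ on one path, and $r$ is next to an offer of $s$ on another. If the paths do not touch, then

$$A_{ij}+A_{rs}>A_{is}+A_{rj}.\tag{1}$$

For (a), replace each edge of a web path by a shortest route in the network. If the two routes above met, exchanging their tails would contradict (1). Thus web paths become connected subgraphs, and disjoint pairs of indices give disjoint subgraphs.

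Suppose there are $t^2$ terminals, and index them by $\{1,\dots,t\}^2$. Let $V_x$ be the union of the subgraphs joining $(x,x)$ to $(x,y)$ for $y\ne x$. The sets $V_x$ are connected and disjoint. The subgraph joining $(x,y)$ to $(y,x)$ meets $V_x$ and $V_y$, but no other $V_z$ and no other subgraph of this type. This gives a $K_t$ minor.

For (b), place the buyers in order on a line and the items in order on a parallel line, and use straight segments as routes. Two segments meet only if $(i-r)(j-s)\le0$, and then Assumption 1 contradicts (1). The segments form a planar graph, so the argument above applies with $t=5$.

For (c), draw each path as the polygonal line through the points $\xi_i$ of its buyers. Take segments of two paths that do not touch, corresponding to offers $(j,p)$ and $(s,p')$. The quantity $(A_{ij}-p)-(A_{is}-p')$ is an affine function of $\xi_i$. It is positive at both ends of the first segment and negative at both ends of the second. The segments are therefore disjoint, and we again take $t=5$. ∎

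The next examples rest on order. A set of rows or columns is a *chain* if any two of its members are comparable entry by entry. A sequence is *single-peaked* if it is first nondecreasing and then nonincreasing.

**Proposition 5** *(a) If the rows or the columns of $B$ can be covered by $k$ chains, then $\omega(B,\ell)\le10k\ell L(B)+1$.*

*(b) If all rows or all columns of $B$ are single-peaked, then $\omega(B,\ell)\le20\ell L(B)+1$.*

**Proof.** Take $\lfloor h/2\rfloor$ paths of a web with disjoint pairs of ends, and one edge $(i_x,(j_x,p_x))$ from each. Consider a subset of these edges whose items form a chain on the buyers involved. If column $j_x$ dominates column $j_y$ and $x\neq y$, then

$$p_x\ge B_{i_yj_x}-\theta_{i_y}\ge B_{i_yj_y}-\theta_{i_y}\ge p_y+w_{i_y}/\ell .$$

As $w_{i_y}\ge\max\{1,p_y\}$, the number $1+p$ grows by a factor of at least $1+1/(2\ell)$ at each step of the chain. It stays in $[1,2N(B)]$, so the subset has at most $5\ell L(B)$ edges.

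If row $i_x$ dominates row $i_y$, then in the same way $\theta_{i_x}\ge\theta_{i_y}+w_{i_y}/\ell$. The same bound therefore holds for a chain of buyers, and (a) follows.

For single-peaked rows, place each offer at the index of its item and each buyer at her peak. Pair the terminals across a median position $c$. From each of the resulting paths choose an edge with one end at most $c$ and the other at least $c$. Divide these edges into two groups according to which end is the buyer. In each group the items form a chain on the buyers involved, so $\lfloor h/2\rfloor\le10\ell L(B)$. Single-peaked columns are treated symmetrically. ∎

In particular, each of Assumptions 1, 2 and 3 alone defines a narrow class.

## 3 An approximation algorithm for narrow classes

Delete the buyers with $w_i=0$. Fix an integer $h\ge2$ and put

$$\gamma=\frac1{\lceil4/\varepsilon\rceil},\qquad\sigma=\frac{\gamma}{16L^2},\qquad\ell=\frac{400L^3}{\gamma^2},\qquad\delta=\frac1{4h^4\ell^3}.$$

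Note that $\ell\ge25L/\sigma$. Let $\Omega$ be the set of offers $(j,(1-\gamma)t)$ with $j\in J$ and $t\in\{0,\dots,N\}$.

A *subproblem* $(X,Z,O)$ consists of a set $X$ of buyers, a menu $Z$ of offers already fixed, and a set $O\subseteq\Omega$ of candidate offers. For $i\in X$ define

$$\mu(i)=D_iw_i/W(X),\qquad\theta_i=u_i(Z)+w_i/\ell .$$

Then $\mu$ is a probability measure with $\mu(i)\ge N^{-3}$. An offer is *light* if the buyers of $X$ who like it have measure at most $\delta$. We first observe that fixing a few offers of a menu makes all its offers light.

**Proposition 6** *For every menu $S\supseteq Z$, one can add at most $\ell/\delta$ offers of $S$ to $Z$ so that all offers of $S$ become light.*

**Proof.** Adding an offer that is not light increases $\sum_{i\in X}\mu(i)u_i(Z)/w_i$ by more than $\delta/\ell$. This sum always lies in $[0,1]$. ∎

Let $G$ be the graph on $X$ in which two buyers are adjacent if both strongly like the same light offer of $O$. A *separator* is a set $Y\subseteq X$ with $\mu(Y)\le\sigma$ such that each component of $G-Y$ is a single buyer or has measure at most $3/4$. The next proof combines region growing [14] with path sampling [13].

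**Proposition 7** *There is a procedure, polynomial in $N$, $\ell$ and $h$, that either finds a separator or fails. It does not fail if $h>\omega(B,\ell)$.*

**Proof.** Give each buyer a *load*, initially zero, and perform up to $T=N^3$ rounds. Each round will add at most $1$ to any load and at most $\ell$ to the total load.

In round $t$, delete the buyers whose load exceeds $(2\ell/\sigma)T\mu(i)$. They have measure at most $\sigma/2$. In the remaining graph, grow a breadth-first ball around any buyer until the next layer has at most $\sigma/2$ times the measure of the ball. Delete this layer, set the ball aside, and repeat until nothing remains.

The deleted layers have total measure at most $\sigma/2$. Each ball has radius at most $3L/\log_2(1+\sigma/2)\le6L/\sigma$. Hence any two buyers in a ball are joined by a strong path with at most $25L/\sigma\le\ell$ vertices that uses only light offers and buyers of the ball.

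If the deleted buyers form a separator, stop. Otherwise some ball $A_t$ has at least two buyers and measure above $3/4$. For each ordered pair $(a,b)\in A_t\times A_t$, fix a path $Q^t_{ab}$ as above and add $\mu(a)\mu(b)$ to the load of each of its buyers. Then restore the graph and begin the next round.

Suppose that all $T$ rounds fail. Since $T\mu(i)\ge1$, the final load of $i$ is at most $(3\ell/\sigma)T\mu(i)$. Let $X'$ be the set of buyers who lie in at least $2T/3$ of the balls $A_t$. Then $3/4\le\mu(X')+\frac23(1-\mu(X'))$, so $\mu(X')\ge1/4$. Any two buyers of $X'$ share at least $T/3$ balls.

Draw $a_1,\dots,a_h$ independently from $\mu$ conditioned on $X'$. For each $x<y$, independently draw a uniform round $t$ among those with $a_x,a_y\in A_t$, and put $Q_{xy}=Q^t_{a_xa_y}$. For every buyer $i$,

$$\Pr[i\in Q_{xy}]\le16\cdot\frac3T\cdot\mathrm{load}(i)\le6\ell^2\mu(i).$$

Paths with disjoint pairs of indices are independent. The buyers who like some offer of a given path have measure at most $\ell\delta$. The probability that some two such paths touch is therefore at most $(h^4/4)\cdot6\ell^3\delta=3/8$.

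Each buyer of $X'$ likes a light offer, so her own measure is at most $\delta$. Two terminals thus coincide with probability at most $2h^2\delta<1/8$. With positive probability we obtain an $\ell$-web of order $h$, and so $h\le\omega(B,\ell)$. ∎

The algorithm assigns offers $o_i$ to some of the buyers. The *value* of an assignment is $\sum D_ip(o_i)$, taken over the assigned buyers.

**Algorithm 1:** Solve$(X,Z,O)$

1. If $X=\{i\}$, assign to $i$ a most expensive offer $o\in Z\cup O$ with $u_i(o)\ge u_i(Z)$, and return.
2. For each menu $Z'$ obtained by adding at most $\ell/\delta$ offers of $O$ to $Z$:
   - Compute the thresholds, the graph $G$ and a separator $Y$ for $(X,Z',O)$.
   - For each component $C$ of $G-Y$, let $O_C$ be the set of light offers of $O$ that some buyer of $C$ strongly likes, and call Solve$(C,Z',O_C)$.
   - Combine the returned assignments, leaving $Y$ unassigned.
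3. Return a combined assignment of largest value.

The first call has $X=I$ and $O=\Omega$, and its menu $Z$ contains only the null offer. In the next two propositions we assume that no search for a separator fails. Let $S$ be the menu of offers used by the final assignment, and put $e_i=2w_i/\ell$.

**Proposition 8** *For each assigned buyer $i$, the offer $o_i$ is $e_i$-good in $S$.*

**Proof.** We have $u_i(o_i)\ge0$. Let $r$ be another assigned buyer. Consider the call in which $i$ and $r$ are placed in different components, and let $Z'$ be the menu selected there. By Step 1, $u_i(o_i)\ge u_i(Z')$.

The offer $o_r$ lies in $Z'\cup O_C$, where $C$ is the component of $r$. Buyer $i$ strongly likes no offer of $O_C$, because she has no neighbor in $C$. Hence $u_i(o_r)\le u_i(Z')+e_i\le u_i(o_i)+e_i$. ∎

**Proposition 9** *The final assignment has value at least $(1-\gamma)^2z^*-2W/(\ell\gamma)$.*

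**Proof.** By Proposition 1 there is an optimal menu with integer prices at most $N$. Let $\pi_i$ be the price that buyer $i$ pays in it. Let $S^*$ be this menu with prices multiplied by $1-\gamma$, and let $o_i^*$ be a best offer for $i$ in $S^*$.

Call a subproblem *faithful* if $Z\subseteq S^*$ and every $i\in X$ satisfies

$$o_i^*\in O\qquad\text{or}\qquad u_i(o_i^*)\le u_i(Z)+e_i .$$

The first call is faithful. In a faithful call, choose $Z'$ by applying Proposition 6 to $Z\cup(O\cap S^*)$. Let $i$ belong to a component $C$. If $o_i^*\in O$, then this offer is light. Either $i$ strongly likes it, and it belongs to $O_C$, or $u_i(o_i^*)\le u_i(Z')+e_i$. All calls generated by $Z'$ are therefore faithful.

Follow these choices down to a call with $X=\{i\}$. The best offer for $i$ in $(Z\cup O)\cap S^*$ is eligible in Step 1 and is $e_i$-good in $S^*$. By Proposition 2, buyer $i$ is assigned a price of at least $(1-\gamma)(\pi_i-e_i/\gamma)$.

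As $W\le2^{3L}$ and $(4/3)^8>8$, at most $8L$ levels of the recursion compute separators. The sets $X$ on one level are disjoint. The unassigned buyers therefore account for at most $8L\sigma W\le\gamma z^*$ of the optimal revenue. So the faithful choices achieve the stated value, and Step 3 does at least as well. ∎

The seller now offers $S^\gamma$. By Propositions 2 and 8, an assigned buyer pays at least $(1-\gamma)(p(o_i)-e_i/\gamma)$. By Propositions 9 and 1, the revenue is at least

$$(1-\gamma)^3z^*-\frac{4W}{\ell\gamma}\ge(1-4\gamma)z^*\ge(1-\varepsilon)z^* .$$

Each call makes at most $n(|\Omega|+1)^{\ell/\delta}$ further calls, so the running time is $2^{O(h^4\ell^4L^2)}$. We try $h=2,3,\dots$ until no search for a separator fails. By Proposition 7 this happens no later than $h=\omega(B,\ell)+1$. We have proved the following.

**Theorem 10** *For every instance, prices with revenue at least $(1-\varepsilon)z^*$ can be found deterministically in time $2^{O(\omega(B,\ell)^4\ell^4L^2)}$, where $\ell=400L^3\lceil4/\varepsilon\rceil^2$. In particular, every narrow set of matrices has a quasi-polynomial scheme.*

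## 4 Hardness for classes that are not narrow

In this section we turn any large web into a hard pricing instance. Let $\mathcal C$ be hereditary, and let $B\in\mathcal C$ have an $\ell$-web of order $h$. Let $H$ be a cubic graph with $\nu\le h/22$ vertices, and fix a constant $\kappa\in(0,1)$. We encode the maximum cut problem on $H$ with additive error $\kappa\nu$. Throughout the section, $L$ stands for $L(B)$.

Every buyer on the web has $w_i\ge1$. Round prices and thresholds up to positive multiples of $1/(4\ell)$, shorten any path on which two offers merge, and double $\ell$. The result is again a web. We may thus assume that prices and thresholds are positive multiples of $1/(2\ell)$.

### 4.1 Selecting buyers and offers

Replace each edge of $H$ by two parallel paths of eight edges. The new graph has $22\nu$ vertices. Identify them with terminals, and keep only the web paths corresponding to its edges. Each edge of $H$ now has two *wires*, and each wire consists of eight consecutive web paths $Q_1,\dots,Q_8$.

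A kept path shares an end with at most six others. Hence each kept buyer likes at most $7\ell$ kept offers, and each kept offer is liked by at most $7\ell$ kept buyers.

Put $g_i=w_i/(64\ell^2)$ and divide $[\theta_i,\theta_i+w_i/\ell]$ into $8\ell$ intervals of length $8g_i$. One of them contains no utility $u_i(o)$ of a kept offer in its interior. Move $\theta_i$ to its midpoint. Buyers still like their neighbors on the paths and like no new offers. Moreover,

$$|u_i(o)-\theta_i|\ge4g_i,\qquad4g_i\le\theta_i<w_i\tag{2}$$

for all kept buyers and offers. Let $\Gamma$ be the bipartite graph that joins each of these buyers to the offers she likes.

Within each wire, take a shortest path of $\Gamma$ from $Q_1$ to $Q_8$, and keep only this path, $Q_1$ and $Q_8$. Since $Q_a$ and $Q_b$ do not touch when $|a-b|>1$, the path has at least six inner vertices. They lie on $Q_2,\dots,Q_7$, so they have no neighbors on other wires. All but the first and the last of them have degree two in the remaining graph.

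We can therefore find five consecutive inner vertices that begin and end with offers, and whose middle three have degree two. Raise the price of the middle offer $o$ until one of its two buyers $i$ has $u_i(o)=\theta_i+2g_i$. Call this buyer the *switch* of the wire, and let $o'$ be her other offer. The graph $\Gamma$ is unchanged, and

$$p(o)\ge2g_i,\qquad u_i(o)=\theta_i+2g_i,\qquad u_i(o')\ge\theta_i+4g_i .\tag{3}$$

For every remaining buyer $i$, liked offers now have utility at least $\theta_i+2g_i$. All other remaining offers have utility at most $\theta_i-4g_i$.

Finally, for each edge of $H$, independently choose one of its two wires uniformly at random. Discard the other wire except for its switch, who from now on is called a *guard*. The buyers on chosen wires who are not switches are called *links*. There are at most $12\ell\nu$ links.

Guards like no remaining offer. Removing guards and switches from $\Gamma$ leaves one component $\Gamma_v$ for each vertex $v$ of $H$. The switch of an edge $vv'$ has one offer in $\Gamma_v$ and the other in $\Gamma_{v'}$.

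Links will force the offers of a component to be sold together, and switches will reward cut edges. The difficulty is that a web describes behavior only at its own prices. A single item sold at another price might attract every switch. The guards make such a deviation unprofitable.

For a set $Z$ of offers of $B$ with arbitrary prices, let $\Lambda(Z)$ be the set of switches and guards $i$ with $u_i(o)\ge\theta_i$ for some $o\in Z$. Let $s(Z)$ and $g(Z)$ be the numbers of switches and guards in $\Lambda(Z)$.

**Proposition 11** *With probability at least $2/3$, every finite set $Z$ of offers satisfies*

$$s(Z)\le2g(Z)+8L|Z|.\tag{4}$$

**Proof.** The set $\Lambda(Z)$ does not depend on the random choices; only the roles of its members do. The offers of one item give nested sets. Single offers therefore give at most $nm\le2^{2L}$ different nonempty sets.

Fix a union of $t$ of these sets, with $s$ switches and $g$ guards. The expectation of $(3/2)^{s-2g}$ is a product over the edges of $H$. Each factor is $1$, $2/3$ or $(3/2+4/9)/2$, so the expectation is at most $1$. Thus $s-2g>8Lt$ has probability at most $(2/3)^{8Lt}\le2^{-4Lt}$. The total failure probability is at most $\sum_{t\ge1}2^{-2Lt}\le1/3$. ∎

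### 4.2 The pricing instance

We use rational data for the moment. Put

$$M=128\ell^2,\qquad R=\lceil504\ell^2/\kappa\rceil,\qquad\tau=\frac1{MR},\qquad F=\frac{100\ell LM}{\tau}.$$

Take the rows of $B$ belonging to links, switches and guards. For each remaining offer $o=(j,p)$, take a copy of column $j$. We call it item $o$, and we call $p$ its *list price*.

Give each of these buyers a niche item and a demand as in the following table. Here $d_i$ is the degree of $i$ in $\Gamma$, and $o,o'$ are the offers of a switch as in (3).

| Buyer $i$ | List price $q_i$ of niche item | Benefit of niche item | Demand $D_i$ |
|---|---|---|---|
| link | $Rw_i$ | $q_i+\theta_i$ | $3d_i/q_i$ |
| switch | $g_i$ | $q_i+\theta_i$ | $2/(p(o)-q_i)$ |
| guard | $2w_i$ | $q_i+\theta_i-g_i$ | $2M/w_i$ |

At any prices, a link or a switch contributes at most $M$ to the revenue, and a guard at most $6M$.

Define a *bonus* $c_o$ for each offer as a sum of contributions. Each link contributes $3$ to every offer she likes. Each switch contributes $-1$ to $o$ and $1-D_i(p(o')-q_i)$ to $o'$. An offer is liked by at most one switch, so $|c_o|\le21\ell+M+1\le2M$.

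It remains to add loyal buyers. Each niche item receives one, with benefit $q_i$ and demand $F/q_i$. Put $\bar p=2N(B)$. Each item $o$ receives two:

- one with benefit $\bar p$ and demand $F/\bar p$;
- one with benefit $p(o)$ and demand $(F+c_o)/p(o)-F/\bar p$, which is at least $F/(4p(o))$.

Together these two yield $F+c_o$ at the list price and $F$ at the price $\bar p$.

A *state* gives each offer a value $x_o\in\{0,1\}$, where $1$ stands for the list price and $0$ for $\bar p$. Its *nominal revenue* $\Phi(x)$ is the sum of the following terms:

- $F+c_ox_o$ for each offer, and $F$ for each niche item;
- $3d_i$ for each link all of whose liked offers have $x_o=0$;
- $D_i\big[q_i+(p(o')-q_i)x_{o'}+(p(o)-q_i)x_o(1-x_{o'})\big]$ for each switch;
- $4M$ for each guard.

**Proposition 12** *There is a number $\Phi_0$ with the following properties. A cut of $H$ with $k$ edges gives a state with $\Phi(x)=\Phi_0+k$. Every state $x$ gives a cut with at least $\Phi(x)-\Phi_0$ edges.*

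**Proof.** Combine the term of each link and switch with her contributions to $\sum_oc_ox_o$. A link then gives $3d_i$ if her offers all have the same value, and at most $3d_i-3$ otherwise. A switch gives

$$D_iq_i+x_o+x_{o'}-2x_ox_{o'},$$

which is a constant plus the indicator of $x_o\ne x_{o'}$. Let $\Phi_0=\Phi(0)$. States that are constant on each $\Gamma_v$ correspond to cuts, which proves the first claim.

If $x$ is not constant on $\Gamma_v$, then some link of $\Gamma_v$ loses at least $3$. Placing $v$ on an arbitrary side loses at most three edges. This proves the second claim. ∎

We now show that arbitrary prices do little better than states.

**Proposition 13** *Every state satisfies $z^*\ge\Phi(x)$. If (4) holds, then every price vector $P$ gives a state with $z(P)\le\Phi(x)+\kappa\nu/2$.*

**Proof.** Given $x$, use the price $\bar p$ where $x_o=0$ and list prices everywhere else. Guards buy their niche items, as do links whose liked offers all have $x_o=0$. By (3), a switch prefers $o'$ to $o$, and $o$ to her niche item, when these are at list price. The revenue is therefore at least $\Phi(x)$.

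Now let $P$ be arbitrary. An item is *on* if its price is between $1-\tau$ times its list price and its list price. An item $o$ is *off* if its price exceeds $N(B)$. All other items, including niche items that are not on, are *bad*. Put $x_o=1$ exactly when $o$ is on. Let $t$ be the number of bad items, and let $Z$ consist of the bad items $o$ at their actual prices.

The loyal buyers of an item that is on or off yield at most its nominal term. Those of a bad item yield at most

$$\max\{F/2,\ (1-\tau)(F+2M)\}\le F-\tau F/2,$$

whereas its nominal term is $F$.

Call a link, switch or guard *disturbed* if her niche item or one of her neighbors in $\Gamma$ is bad. At most $7\ell t$ buyers are disturbed. Consider an undisturbed buyer $i$. If an item is on and she can afford it, then its price is within $\tau Rw_i=g_i/2$ of its list price. There are three cases.

*She is a link.* She pays at most $q_i$. If one of her liked offers is on, she prefers it to her niche item and pays at most $w_i$. She therefore exceeds her nominal term by at most $3d_i/R\le21\ell/R$.

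*She is a switch.* If $i\notin\Lambda(Z)$, she prefers her niche item to every item other than $o$ and $o'$. By (3) she makes the nominal choice and pays at most its list price. If $i\in\Lambda(Z)$, she exceeds her nominal term by at most $M$.

*She is a guard.* She pays at most $q_i$. If $i\in\Lambda(Z)$, a bad item gives her utility at least $\theta_i$, which is more than her niche item gives. She then pays at most $w_i$ and falls short of her nominal term by at least $2M$.

A disturbed buyer exceeds these bounds by at most $6M$. Summing and using (4), we obtain

$$z(P)-\Phi(x)\le t\Big(42\ell M+8LM-\frac{\tau F}2\Big)+12\ell\nu\cdot\frac{21\ell}R\le\frac{\kappa\nu}2 .\qquad∎$$

**Corollary 14** *From $B$, the web and $H$ one can construct, in randomized time $(\ell N(B))^{O(1)}$, an accuracy $\varepsilon\ge(\ell L)^{-O(1)}$ and an integer instance with matrix in $\mathcal C^+$ and $N\le(\ell N(B))^{O(1)}$. With probability at least $2/3$, every $(1-\varepsilon)$-optimal price vector gives a cut of $H$ within $\kappa\nu$ of the maximum.*

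**Proof.** The rational instance has $O(\ell\nu)$ buyers and items, and $z^*\le\nu(\ell L)^{O(1)}$. Use this bound to choose $\varepsilon$ with $2\varepsilon z^*\le\kappa\nu/2$. By Propositions 11–13, with probability at least $2/3$ every $(1-2\varepsilon)$-optimal price vector gives the required cut.

Multiplying all benefits by $64\ell^2$ gives an integer matrix in $\mathcal C^+$. The demands lie between $(\ell N(B))^{-O(1)}$ and $(\ell N(B))^{O(1)}$. Scale them so that the smallest is $1/\varepsilon$, and round up. The rounding changes every revenue by a factor in $[1,1+\varepsilon]$. Hence $(1-\varepsilon)$-optimal prices for the integer instance give $(1-2\varepsilon)$-optimal prices for the rational one. ∎

We use the following result of Berman and Karpinski [2]. For some $\kappa>0$, satisfiability reduces in polynomial time to approximating the maximum cut of a cubic graph on $\nu$ vertices within $\kappa\nu$.

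**Theorem 15** *Let $\mathcal C$ be a hereditary class. If $\mathcal C$ is narrow, then pricing on $\mathcal C^+$, and hence on $\mathcal C$, has a quasi-polynomial scheme. If $\mathcal C$ is not narrow and the circuit hypothesis holds, then pricing on $\mathcal C^+$ has no quasi-polynomial scheme.*

**Proof.** The first claim follows from Proposition 3 and Theorem 10.

Suppose that $\mathcal C$ is not narrow and that $\mathcal C^+$ has a scheme. For every $k$, some $B\in\mathcal C$ has an $\ell$-web of order $h>(\ell L)^k$. Build $B$ and the rounded web into a circuit. Since $h\le2^L$, Corollary 14 lets us approximate the maximum cut of every cubic graph with at most $h/22$ vertices in randomized time $2^{(\ell L)^a}\le2^{h^{a/k}}$. Here $a$ does not depend on $k$.

Repeat the procedure $O(h^2)$ times and keep the best cut. By a union bound, one choice of the random bits works for all these graphs. We obtain circuits of size $2^{s^{O(1/k)}}$ for formulas of some length $s=h^{\Omega(1)}$. As $h>2^k$, these lengths are unbounded, and letting $k$ grow contradicts the circuit hypothesis. ∎

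## 5 The running time for ordered buyers

We now consider Assumption 3 alone. This class is narrow by Proposition 5, and we can nearly determine its complexity. We begin with a faster scheme that enumerates utility vectors.

**Proposition 16** *Under Assumption 3, $(1-\varepsilon)$-optimal prices can be found in time $2^{O(L^2/\varepsilon^2)}$.*

**Proof.** Put $\gamma=1/\lceil2/\varepsilon\rceil$ and $\eta=\gamma^2/(12L)$. Group the buyers into blocks according to $\lfloor\log_{1+\eta}(D_1+\dots+D_i)\rfloor$. Enumerate the nonincreasing vectors $\bar u$ that are constant on blocks and whose entries are zero or powers of $1+\eta$ in $[1,2N]$. There are $O(L/\eta)$ blocks and values, and hence $2^{O(L/\eta)}$ vectors. For each vector set

$$P_j=\max\{0,\ \max_i(B_{ij}-\bar u_i)\},$$

evaluate the prices $(1-\gamma)P$, and keep the best.

Let $P^*$ be an integer optimal price vector, with payments $\pi_i$ and utilities $u_i^*\ge0$. By Assumption 3, $u^*$ is nonincreasing. Let $\bar u_i$ be the utility of the first buyer in the block of $i$, rounded up to an allowed value. Extending any prefix of buyers to the end of its last block increases its demand by a factor of at most $1+\eta$. Applying this to the level sets of $u^*$ gives $\sum D_i\bar u_i\le(1+\eta)^2\sum D_iu_i^*$. The errors $e_i=\bar u_i-u_i^*\ge0$ therefore satisfy

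$$\sum_iD_ie_i\le3\eta W\le\gamma^2z^*/2 .$$

For this vector we have $P\le P^*$, and no buyer $i$ has utility above $\bar u_i$ at the prices $P$. The item she buys at $P^*$, if any, is thus $e_i$-good at $P$, and its price there is at least $\pi_i-e_i$. By Proposition 2 she pays at least $(1-\gamma)(\pi_i-2e_i/\gamma)$ after the discount. The revenue is at least $(1-\gamma)^2z^*$. ∎

For the lower bound, we adapt the vertex cover reduction of [10] so that a graph of size $\nu$ fits into $O(\sqrt\nu)$ price scales. Let $\alpha(H)$ be the independence number of $H$.

**Proposition 17** *Fix $\kappa\in(0,1)$, and let $H=(V,E)$ be a graph with $\nu=|V|+|E|\ge16/\kappa$. One can construct in polynomial time an instance satisfying Assumption 3, with $L=O(\sqrt\nu)$, such that after rescaling the demands*

$$|E|+\alpha(H)\le z^*\le|E|+\alpha(H)+\kappa\nu/2 .$$

**Proof.** There is a buyer for each edge and each vertex. There is an item $v$ for each vertex, and an item $(e,v)$ for each end $v$ of each edge $e$. The *favorites* of buyer $e$ are her two items $(e,v)$. The favorites of buyer $v$ are item $v$ and all items $(e,v)$.

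Put $b=\lfloor\sqrt{\kappa\nu}/4\rfloor$ and $K=\lceil4/\kappa\rceil$. Arrange the buyers in $O(\sqrt\nu)$ levels of at most $b$ buyers, with all edges on lower levels than all vertices. The buyer in position $t\in\{0,\dots,b-1\}$ of level $s$ has demand $K^{-s}$. Her benefit is $K^s(b+t+1)$ for her favorites and $K^s(b+t)$ for all other items. The rows form a chain, and scaling the demands to integers gives $L=O(\sqrt\nu)$.

Given an independent set $S$, choose for each edge $e$ an item $(e,v)$ with $v\notin S$, and for each $v\in S$ the item $v$. Price each chosen item at $K^s$, where $s$ is the level of the buyer it was chosen for. Price all other items prohibitively. Each of these $|E|+|S|$ buyers takes her chosen item and contributes $1$.

Conversely, take any prices and let $p_0$ be the lowest. A buyer $i$ on level $s$ who makes a purchase has $p_0\le2bK^s$, and she pays $p_0+y_iK^s$ with $0\le y_i\le1$. Put $y_i=0$ for the other buyers. The terms $p_0$ contribute at most $2b^2(1+1/K+\cdots)\le4b^2$ to the revenue.

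If $y_e>0$, then $e$ buys a favorite $(e,v)$. This item is also a favorite of $v$, who therefore pays no more than $e$. Hence $y_v\le1/K$. Let $S=\{v:y_v>1/K\}$, and let $E(S)$ be the set of edges inside $S$. These edges have $y_e=0$, so the revenue is at most

$$4b^2+\nu/K+|E|-|E(S)|+|S|\le\kappa\nu/2+|E|+\alpha(H).\qquad∎$$

Dinur's theorem [8] and the linear-size reductions of [17] give a constant $\kappa>0$ with the following property. Satisfiability of a 3-CNF formula with $s$ clauses reduces in polynomial time to estimating $\alpha(H)$ within $\kappa\nu$, where $\nu=|V|+|E|\le s(\log s)^{O(1)}$. The Exponential Time Hypothesis excludes deciding such formulas in time $2^{o(s)}$ [11].

By Proposition 17, $(1-\kappa/2)$-optimal prices provide this estimate. An algorithm with running time $2^{O(L^c)}$ would do so in time $2^{O(\nu^{c/2})}$. Demands can be replaced by repeated rows while keeping $L=O(\sqrt\nu)$.

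The instance of Proposition 17 also has polynomial binary encoding length. Thus $L$ cannot be replaced by the logarithm of the encoding length in Theorem 15, unless NP has quasi-polynomial algorithms. Together with Proposition 16, the reduction gives our last result.

**Theorem 18** *Under Assumption 3, $(1-\varepsilon)$-optimal prices can be found in time $N^{O(\varepsilon^{-2}\log N)}$. If the Exponential Time Hypothesis holds, there is an $\varepsilon>0$ for which they cannot be found in time $2^{O(\log^cN)}$ for any $c<2$, even when all demands equal one.*

## References

[1] M.-F. Balcan, A. Blum, J. D. Hartline and Y. Mansour. Mechanism design via machine learning, *Proc. FOCS*, 2005.

[2] P. Berman and M. Karpinski. On some tighter inapproximability results, *Proc. ICALP*, 1999.

[3] É. Bonnet and Y. Chang. QPTAS for Max Weight Independent Set in graphs with strongly edge-sublinear separators, arXiv:2610.16025, 2026.

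[4] P. Chalermsook, K. Elbassioni, D. Nanongkai and H. Sun. Geometric pricing: how low dimensionality helps in approximability, arXiv:1202.2840, 2012.

[5] P. Chalermsook, B. Laekhanukit and D. Nanongkai. Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses, *Proc. FOCS*, 2013.

[6] S. Chawla, R. Rezvan, Y. Teng and C. Tzamos. Pricing ordered items, *Proc. STOC*, 2022.

[7] N. Chen, A. Ghosh and S. Vassilvitskii. Optimal envy-free pricing with metric substitutability, *SIAM J. Comput.*, 40:623–645, 2011.

[8] I. Dinur. The PCP theorem by gap amplification, *J. ACM*, 54(3), 2007.

[9] O. Günlük. A pricing problem under Monge property, IBM T. J. Watson Research Center, November 2005.

[10] V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon and F. McSherry. On profit-maximizing envy-free pricing, *Proc. SODA*, 2005.

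[11] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity?, *J. Comput. System Sci.*, 63:512–530, 2001.

[12] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs, *J. ACM*, 60(2), 2013.

[13] T. Korhonen and D. Lokshtanov. Induced-minor-free graphs: separator theorem, subexponential algorithms, and improved hardness of recognition, *Proc. SODA*, 2024.

[14] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM*, 46:787–832, 1999.

[15] F. van Lent, J. Golak and A. Grigoriev. Envy-free pricing under monotone decay valuations, arXiv:2612.24435, 2026.

[16] K. Madarász and A. Prat. Sellers with misspecified models, *Rev. Econ. Stud.*, 84:790–815, 2017.

[17] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes, *J. Comput. System Sci.*, 43:425–440, 1991.
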